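# Stochastic Convex Optimization with Bounded Variance: The Lipschitz Constant Costs log log Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of stochastic convex optimization (SCO) when the variance $\sigma^2$ of the subgradients is accounted for separately from the Lipschitz constant $L$. For linear losses, only $\sigma$ matters, whatever the dimension. We show that this is false for convex losses, and we determine by how much. On a domain of radius $B$ in $\mathbb R^d$, the number of samples needed to reach excess risk $\epsilon$ with probability $1-\delta$ is

$$\Theta\Big(\frac{\sigma^2B^2}{\epsilon^2}\log\frac1\delta+\log\log\min\Big\{\frac L\sigma,\,d\Big\}\Big),$$

with universal constants. The case $L=\infty$ is included. The upper bound is attained by a multi-round proximal learner whose regularization grows doubly exponentially. A randomized quantization step then allows one sample to be reused indefinitely. The lower bound holds for every learner, already for a smooth and realizable regression problem. In high dimension, we also find the exact exponent of the Lipschitz constant: for each fixed sample size $n$, the minimax risk is of order $B\sigma^{1-2^{-n}}L^{2^{-n}}$.

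## 1. Introduction

In stochastic convex optimization, a learner observes $n$ independent convex losses and tries to minimize their expectation $F$. The standard theory assumes that the losses are $L$-Lipschitz on a domain of radius $B$. Then $O(L^2B^2/\epsilon^2)$ samples suffice in any dimension, using stochastic gradient descent (Nemirovski et al., 2009) or regularized empirical risk minimization (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). The constant $L$, however, mixes two different things: how steep $F$ is, and how much the losses vary from one sample to the next. The second is measured by the variance $\sigma^2$ of the subgradients, and $\sigma$ can be far smaller than $L$. For linear losses, $O(\sigma^2B^2/\epsilon^2)$ samples suffice regardless of $L$ and $d$. For general convex losses with $\sigma=0$, one sample suffices. This raises the question of whether the variance alone determines the sample complexity of SCO.

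Several lines of work isolate the term $\sigma^2B^2/\epsilon^2$, each at some price. For $H$-smooth objectives, the accelerated method of Lan (2012) pays an additional $\sqrt{HB^2/\epsilon}$ samples. For nonsmooth objectives, randomized smoothing (Duchi et al., 2012) leads to an additional term of order $d^{1/4}LB/\epsilon$. Polynomial terms are unavoidable in high dimension if one counts gradient evaluations (Nemirovski and Yudin, 1983), but a learner may evaluate a sampled loss many times. Foster et al. (2019) studied this distinction for the task of finding small gradients. Their sample bound translates into $\sigma^2B^2/\epsilon^2$ times a polylogarithm of $HB^2/\epsilon$. They asked whether the regularity constant must appear at all for their task, and removed it when $d=1$. Proximal schemes with geometrically increasing regularization, which underlie their result, are also used by Allen-Zhu (2018), Feldman et al. (2020) and Davis et al. (2021).

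For the excess risk, we know of no lower bound in this model beyond the one inherited from mean estimation. The dimension-dependent lower bounds of Shalev-Shwartz et al. (2010), Feldman (2016) and Burla and Livni (2026) concern specific learners, chiefly empirical risk minimizers; see also Carmon et al. (2024). A lower bound for all learners faces a particular obstacle. At any fixed point, a sampled loss reveals the gradient of $F$ up to an error of about $\sigma$. The steeper a part of $F$ is, the more accurately each sample displays it, and the learner sees every sampled loss in full.

**Contributions.** We determine the sample complexity of bounded-variance SCO in all of its parameters.

- We analyze a multi-round proximal learner in which each round takes a square root of the effective Lipschitz constant (Theorem 3.1). With $n$ samples, its expected excess risk is at most $2\sigma B(L/\sigma)^{2^{-n}}$. We then give a high-probability version with an additive overhead of $O(\log\log\min\{L/\sigma,d\})$ samples (Theorem 3.3). In particular, no Lipschitz bound is needed in finite dimension.

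- We show that, in high dimension, every learner has excess risk above $\sigma B(L/\sigma)^{2^{-n}}/(8\sqrt n)$ with probability at least $1/2$ on some problem (Theorem 4.1). Hence there is no sample bound depending only on $\sigma$, $B$, $\epsilon$ and $\delta$, and convex losses are strictly harder than linear ones.

- We combine these results into a characterization that is tight up to universal constants (Theorem 5.1). It also holds for smooth objectives, with $HB/\sigma$ in place of $L/\sigma$.

All of these statements count samples. The number of gradient evaluations spent on each sample is not restricted.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\mathfrak B_d(B)$ for the closed ball of radius $B$ around the origin of $\mathbb R^d$, and $[m]=\{1,\dots,m\}$. The subdifferential of a convex function $\psi$ at $w$ is $\partial\psi(w)$. The natural logarithm is $\log$, and $\operatorname{llog}x=\log_2\log_2\max\{x,4\}$. We write $a\asymp b$ if $a/b$ lies between two positive universal constants.

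## 2. Formal problem setup

**Losses and data.** Let $\mathcal W\subseteq\mathfrak B_d(B)$ be nonempty, closed and convex, and let $\mathcal U\supseteq\mathcal W$ be open and convex. The loss $f\colon\mathcal U\times\mathcal Z\to\mathbb R$ is measurable, and convex in its first argument. Data points are drawn independently from an unknown distribution $\mu$ on $\mathcal Z$, under which each $f(w,Z)$ is integrable. The population risk, and the empirical risk on a batch $S$, are

$$F(w)=\mathbb E f(w,Z),\qquad F_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z).$$

We fix a minimizer $w^\star$ of $F$ over $\mathcal W$. The excess risk of $w$ is $F(w)-F(w^\star)$.

**Assumptions.** Let $0<\sigma\le L\le\infty$ and $\kappa=L/\sigma$.

- **Assumption 1.** For every $w\in\mathcal U$, there is a square-integrable selection $g(w,z)\in\partial_w f(w,z)$ with $\mathbb E\|g(w,Z)-\mathbb Eg(w,Z)\|^2\le\sigma^2$.
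- **Assumption 2.** The function $F$ is $L$-Lipschitz on $\mathcal W$. This is vacuous if $L=\infty$.

**Sample complexity.** A learner knows $\mathcal W$, $f$ and the parameters. It maps $n$ samples, possibly with randomization, to a point $\hat W\in\mathcal W$. We denote by $n^\star(\epsilon,\delta)$ the least $n$ such that, for every $\mathcal W$ and $f$ as above, some learner satisfies

$$\mathbb P\big(F(\hat W)-F(w^\star)>\epsilon\big)\le\delta$$

for every $\mu$ obeying Assumptions 1 and 2.

**Example (multi-round proximal learner).** For a convex function $\psi$ on $\mathcal U$, a center $c\in\mathbb R^d$ and $\lambda>0$, let

$$\operatorname{prox}_\lambda(\psi;c)=\operatorname*{arg\,min}_{w\in\mathcal W}\Big\{\psi(w)+\frac\lambda2\|w-c\|^2\Big\}.$$

The learner starts from $\overline W^{(0)}=0$. In round $r\in[R]$, it takes $K_r$ fresh disjoint batches $S_k^{(r)}$, each of size $b_r$, and computes the local models

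$$W_k^{(r)}=\operatorname{prox}_{\lambda_r}\big(F_{S_k^{(r)}};\overline W^{(r-1)}\big),\qquad k\in[K_r].$$

For each local model, it finds the smallest closed ball centered at that model which contains more than half of the $K_r$ models. The aggregate $\overline W^{(r)}$ is the model whose ball is smallest, with ties broken by index. This is the robust selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). If $K_r=1$, then $\overline W^{(r)}=W_1^{(r)}$.

## 3. Excess risk bounds for multi-round proximal learners

We first bound the expected excess risk, where the effect of each round is explicit. We then turn to tail bounds and to objectives with no Lipschitz bound.

### 3.1 In-expectation bounds

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $L<\infty$, and let $K_r=1$ for all $r$. For any batch sizes $b_1,\dots,b_R$, there are $\lambda_1,\dots,\lambda_R$, depending only on these sizes and on $\sigma,L,B$, such that*

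$$\mathbb EF\big(\overline W^{(R)}\big)-F(w^\star)\le B\,L^{2^{-R}}\prod_{r=1}^R\Big(\frac{2\sigma}{\sqrt{b_r}}\Big)^{2^{-r}}.\tag{1}$$

*In particular, with at most $n$ samples, the right-hand side can be made at most*

*(i) $2\sigma B\,\kappa^{2^{-n}}$, for every $n\ge1$;*

*(ii) $8\sigma B\,\kappa^{2^{-\lfloor n/2\rfloor}}/\sqrt n$, for every $n\ge2$.*

The right-hand side of (1) is a weighted geometric mean. The early rounds carry most of the weight and should receive most of the data. A late round needs just one sample to halve the exponent of $L$. By part (ii), the rate $\sigma B/\sqrt n$ of linear losses is attained once $n\ge2\operatorname{llog}\kappa+2$.

**Proof outline.** Theorem 3.1 is proved in Appendix B.1. We compare $\overline W^{(r)}$ with the point that round $r$ would have produced from $F$ itself. The risks of these reference points telescope, as in the inexact proximal point analyses of Feldman et al. (2020) and Davis et al. (2021). If the current model is within $\rho$ of its reference point, the next round costs $\lambda\rho^2/2$ in risk and reduces this distance to about $\sigma/\lambda$. A risk budget of order $\epsilon$ therefore buys the map $\rho\mapsto\sigma\rho^2/\epsilon$. Our schedule exploits this quadratic convergence, which a geometric schedule does not.

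### 3.2 Tail bounds

Theorem 3.1 uses a fresh sample in each round because Assumption 1 says nothing about points that depend on the sample. When the error of a round is small enough, quantization removes this dependence.

**Quantized rounds.** Given $c_0\in\mathbb R^d$ and $\rho,\epsilon>0$, set

$$\bar\rho_j=4^{-j}\rho,\qquad \bar\lambda_j=\frac{2^{-j}\epsilon}{\bar\rho_{j-1}^{\,2}},\qquad \Delta_j=\frac{2\bar\rho_j}{\sqrt d}.$$

Let $Q_j$ round to the nearest point of the grid $\Delta_j(\mathbb Z^d+\xi_j)$, where the shifts $\xi_j$ are independent and uniform on $[0,1)^d$. Draw a single sample $Z$ and iterate

$$c_j=Q_j\Big(\operatorname{prox}_{\bar\lambda_j}\big(f(\cdot,Z);c_{j-1}\big)\Big),\qquad j=1,2,\dots$$

The output $\hat W$ is $\lim_jc_j$ if this limit exists and lies in $\mathcal W$, and a fixed point of $\mathcal W$ otherwise. Shifting and rounding in order to reuse randomness goes back to Saks and Zhou (1999), and Impagliazzo et al. (2022) use it to make an output independent of the sample.

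**Proposition 3.2.** *Suppose that Assumption 1 holds, and let $p\in\mathcal W$ satisfy $\|p-c_0\|\le\rho$. With probability at least $1-8d\sigma\rho/\epsilon$, the output of the quantized rounds satisfies $F(\hat W)\le F(p)+\epsilon/2$.*

The proof is in Appendix B.2. A learner can thus stop drawing fresh samples once it is within $O(\epsilon/L)$ of a good point, or one sample after it is within $O(\delta\epsilon/(d\sigma))$ of a good point. This leads to the next result.

**Theorem 3.3.** *There is a universal constant $C$ such that, for all $d\ge1$, $\kappa\in[1,\infty]$, $0<\epsilon\le\sigma B/8$ and $0<\delta\le1/8$,*

$$n^\star(\epsilon,\delta)\le C\,\frac{\sigma^2B^2}{\epsilon^2}\log\frac1\delta+2\operatorname{llog}\min\{\kappa,d\}.$$

The proof is in Appendix B.3. The factor $\log(1/\delta)$ does not multiply the second term, although only a second moment is assumed. Quadratic convergence leaves enough slack for late rounds to tolerate large deviations, so these rounds need few batches.

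## 4. A lower bound for robust linear regression

We now show that the doubly logarithmic term is necessary. A data point is a pair $z=(A,y)$ of a matrix and a vector, and the loss is the pseudo-Huber loss

$$f\big(w,(A,y)\big)=\sqrt{\eta^2+\|Aw-y\|^2}-\eta,\qquad\eta>0.\tag{2}$$

**Theorem 4.1.** *Let $n\ge1$, $1\le\kappa<\infty$, $d\ge(9n\kappa)^{2n}$ and $\mathcal W=\mathfrak B_d(B)$. There are $\eta>0$ and a family of distributions with the following properties.*

*(i) Under each distribution, Assumption 1 holds on $\mathbb R^d$. Every sampled loss is $L$-Lipschitz, and its gradient is $(10\sqrt n\,\kappa^2\sigma/B)$-Lipschitz. All sampled losses vanish at a common point $w^\star\in\mathcal W$.*

*(ii) For every learner that uses $n$ samples, even one with outputs outside $\mathcal W$, some distribution in the family gives*

$$\mathbb P\Big(F(\hat W)-F(w^\star)>\frac{\sigma B}{8\sqrt n}\,\kappa^{2^{-n}}\Big)\ge\frac12.$$

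The exponent $2^{-n}$ is the same as in Theorem 3.1(i). No way of sharing or reusing samples improves on halving the exponent of $\kappa$ once per sample.

**Proof outline.** Theorem 4.1 is proved in Appendix B.4, in three steps.

i. There are $m\gg n$ equally likely data points, and one hidden direction $v_\alpha$ for each set $\alpha\subseteq[m]$ of size at most $n$. The optimum is $Bv_\emptyset$. Errors along $v_\alpha$ are penalized with slope $M_{|\alpha|}$.

ii. Data point $i$ omits the penalties for the sets that contain $i$. It displays each remaining penalty with $|\alpha|<n$ slightly tilted toward $v_{\alpha\cup\{i\}}$. At a fixed $w$, both changes have small variance. A second sample $j$ lets the learner remove the error along $v_{\{i\}}$, but introduces one along $v_{\{i,j\}}$, which neither sample penalizes. This repeats until the samples run out.

iii. We turn this into a bound for all learners by exhibiting a reflection that preserves all $n$ observations and moves the optimum. When the slopes grow by repeated squaring, the resulting uncertainty costs a constant fraction of $BM_0$.

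Hiding directions by a random rotation is standard in oracle lower bounds (e.g., Woodworth and Srebro, 2016). Penalties missed by a whole sample appear in Shalev-Shwartz et al. (2010) and Feldman (2016). Giving point $i$ the sets that do not contain $i$ resembles the secret sharing scheme of Ito et al. (1989). The new ingredient is the tilt that links consecutive levels.

## 5. On the sample complexity of stochastic convex optimization

The bounds of the last two sections match.

**Theorem 5.1.** *For all $d\ge1$, $\kappa\in[1,\infty]$, $0<\epsilon\le\sigma B/8$ and $0<\delta\le1/8$,*

$$n^\star(\epsilon,\delta)\asymp\frac{\sigma^2B^2}{\epsilon^2}\log\frac1\delta+\operatorname{llog}\min\{\kappa,d\}.$$

*The same formula holds with $\kappa=HB/\sigma\ge1$ if Assumption 2 is replaced by the condition that $\nabla F$ is $H$-Lipschitz and vanishes at some point of $\mathcal W$.*

The proof is in Appendix B.5. Taking $L=\infty$ shows that the variance bound alone is sufficient in each finite dimension, at a price of $\Theta(\log\log d)$ samples. Letting $d\to\infty$ shows that a dimension-free guarantee must involve the Lipschitz constant, at a price of $\Theta(\log\log\kappa)$ samples.

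Let $\mathcal E_n$ be the supremum over $d$ of the minimax expected excess risk with $n\ge2$ samples. Theorems 3.1 and 4.1 give

$$\frac{\kappa^{2^{-n}}}{16\sqrt n}\le\frac{\mathcal E_n}{\sigma B}\le\min\Big\{2\kappa^{2^{-n}},\ \frac{8\kappa^{2^{-\lfloor n/2\rfloor}}}{\sqrt n}\Big\}.\tag{3}$$

This also identifies the leading constant of the overhead. For example, $\mathcal E_n\le4\sigma B$ holds once $n\ge\log_2\log_2\kappa$, and it requires $n+\log_2\log_2(64\sqrt n)\ge\log_2\log_2\kappa$. The number of samples needed for this accuracy is therefore $(1+o(1))\log_2\log_2\kappa$ as $\kappa\to\infty$.

# Appendices

- Appendix A discusses the noise assumption, computation and remaining questions.
- Appendix B proves the results in the order in which they were stated, followed by two auxiliary lemmas.

## A. Further discussions and future works

**Light tails.** The overhead is not caused by heavy tails. After increasing the dimension, the instances of Theorem 4.1 satisfy

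$$\mathbb E\exp\Big(\frac{\|\nabla f(w,Z)-\nabla F(w)\|^2}{4\sigma^2}\Big)\le2\qquad\text{for every }w.\tag{4}$$

This is verified at the end of Appendix B.4.

**Uniformly bounded noise.** The overhead disappears if every $f(\cdot,z)-F$ is $\sigma$-Lipschitz. In that case, replacing one of $n$ samples moves $\operatorname{prox}_\lambda(F_S;0)$ by at most $2\sigma/(\lambda n)$. The usual stability argument, applied to $f(\cdot,z)-F$, bounds the expected excess risk by $\lambda B^2/2+2\sigma^2/(\lambda n)$. For the best $\lambda$, this equals $2\sigma B/\sqrt n$. The overhead thus comes from controlling the noise at each point separately.

**Computation.** Each round solves strongly convex problems on the sampled losses. Returning a feasible point within $\sigma/(\lambda\sqrt b)$ of the exact solution only doubles $\sigma$ in Lemma B.1 below. The quantized rounds are defined by a limit because no bound on $L$ is assumed. If any finite bound is known, one can stop when $L\bar\rho_j\le\epsilon$ and project $c_j$ onto $\mathcal W$. This adds at most $\epsilon$ to the excess risk and uses no further samples.

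**Remaining questions.** The two sides of (3) differ by a factor of up to order $\sqrt n$ when $n<2\operatorname{llog}\kappa+2$. This does not affect Theorem 5.1, but we do not know the exact prefactor in that range. We also leave non-Euclidean norms, and nonconvex losses with a convex expectation, for future work.

## B. Proofs

### B.1 Proof of Theorem 3.1

We use the following lemma, proved in Appendix B.6.

**Lemma B.1.** *Suppose that Assumption 1 holds. For fixed $c\in\mathbb R^d$ and $\lambda>0$, and $S\sim\mu^{\otimes b}$,*

$$\mathbb E\big\|\operatorname{prox}_\lambda(F_S;c)-\operatorname{prox}_\lambda(F;c)\big\|^2\le\frac{\sigma^2}{\lambda^2b}.$$

Define reference points by $P^{(0)}=w^\star$ and $P^{(r)}=\operatorname{prox}_{\lambda_r}(F;\overline W^{(r-1)})$. The point $P^{(r-1)}$ is feasible for the problem that defines $P^{(r)}$. Therefore

$$F(P^{(r)})\le F(P^{(r-1)})+\frac{\lambda_r}2\big\|P^{(r-1)}-\overline W^{(r-1)}\big\|^2.\tag{5}$$

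Let $\sigma_r=\sigma/\sqrt{b_r}$. Define $\Lambda_R=L$ and $\Lambda_{r-1}=\sqrt{2\sigma_r\Lambda_r}$. Then set

$$\rho_0=B,\qquad\rho_r=\rho_{r-1}\sqrt{\frac{\sigma_r}{2\Lambda_r}},\qquad\lambda_r=\frac{\sigma_r}{\rho_r}.$$

Substitution gives

$$\frac{\lambda_r}2\rho_{r-1}^2+\Lambda_r\rho_r=\Lambda_{r-1}\rho_{r-1}.\tag{6}$$

The batch of round $r$ is independent of $\overline W^{(r-1)}$. Lemma B.1, applied conditionally, gives $\mathbb E\|\overline W^{(r)}-P^{(r)}\|^2\le\rho_r^2$ for $r\ge1$. This also holds for $r=0$, since $\|w^\star\|\le B$. By Assumption 2, (5) and (6),

$$\mathbb EF(\overline W^{(R)})-F(w^\star)\le\sum_{r=1}^R\frac{\lambda_r}2\rho_{r-1}^2+L\rho_R=\Lambda_0B.$$

Unrolling the recursion for $\Lambda_0$ proves (1).

For part (i), take $R=n$ and $b_r=1$. Then $\Lambda_0=2\sigma(\kappa/2)^{2^{-n}}$.

For part (ii), take $R=\lfloor n/2\rfloor$ and $b_r=\lceil2^{-r-1}n\rceil$, so that $\sum_rb_r\le n/2+R\le n$. Since $\sum_{r\ge1}(r+1)2^{-r-1}=3/2$,

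$$\Lambda_0\le2^{3/2}\,\frac{2\sigma}{\sqrt n}\Big(\frac{\kappa\sqrt n}2\Big)^{2^{-R}}.$$

Finally, $n\le2R+1\le4\cdot2^{2^R}$ implies $(\sqrt n/2)^{2^{-R}}\le\sqrt2$. ∎

### B.2 Proof of Proposition 3.2

For all $x$, we have $\|Q_j(x)-x\|\le\sqrt d\,\Delta_j/2=\bar\rho_j$. Two fixed points $x,x'$ are rounded differently only if a cell boundary separates them in some coordinate. Hence

$$\mathbb P\big(Q_j(x)\ne Q_j(x')\big)\le\frac{\|x-x'\|_1}{\Delta_j}\le\frac{d\,\|x-x'\|}{2\bar\rho_j}.\tag{7}$$

**The population trajectory.** Using the same shifts as the algorithm, define $\tilde c_0=c_0$, $\tilde p_0=p$ and

$$\tilde p_j=\operatorname{prox}_{\bar\lambda_j}(F;\tilde c_{j-1}),\qquad\tilde c_j=Q_j(\tilde p_j).$$

Then $\|\tilde p_j-\tilde c_j\|\le\bar\rho_j$ for every $j\ge0$. Comparing $\tilde p_j$ with the feasible point $\tilde p_{j-1}$ gives

$$F(\tilde p_j)+\frac{\bar\lambda_j}2\|\tilde p_j-\tilde c_{j-1}\|^2\le F(\tilde p_{j-1})+2^{-j-1}\epsilon.$$

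It follows that $F(\tilde p_j)\le F(p)+\epsilon/2$ for all $j$, and that

$$\|\tilde p_j-\tilde c_{j-1}\|^2\le\frac{2(F(p)-F(w^\star))+\epsilon}{\bar\lambda_j}.$$

Since $\bar\lambda_j=8^j\epsilon/(16\rho^2)$, the increments of $\tilde c_j$ are summable. Thus $\tilde c_j$ and $\tilde p_j$ converge to a common limit in $\mathcal W$. By continuity of $F$, the risk of this limit is at most $F(p)+\epsilon/2$.

**Agreement with the algorithm.** Let $\tilde q_j=\operatorname{prox}_{\bar\lambda_j}(f(\cdot,Z);\tilde c_{j-1})$. The center $\tilde c_{j-1}$ depends only on $\xi_1,\dots,\xi_{j-1}$, so Lemma B.1 gives $\mathbb E\|\tilde q_j-\tilde p_j\|\le\sigma/\bar\lambda_j$. The pair $(\tilde q_j,\tilde p_j)$ is independent of $\xi_j$. By (7),

$$\mathbb P\big(Q_j(\tilde q_j)\ne Q_j(\tilde p_j)\big)\le\frac{d\sigma}{2\bar\lambda_j\bar\rho_j}=2^{-j}\,\frac{8d\sigma\rho}\epsilon.$$

With probability at least $1-8d\sigma\rho/\epsilon$, none of these events occurs. In that case, induction gives $c_j=\tilde c_j$ for all $j$, and $\hat W$ is the limit above. ∎

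### B.3 Proof of Theorem 3.3

Let $s=\sigma B/\epsilon\ge8$ and $\ell=\log_2(2/\delta)$. Set

$$\Gamma=\min\{2\kappa s,\ 16ds/\delta\},\qquad R=\lceil\operatorname{llog}\Gamma\rceil.$$

Define $t_r=2^r+r^2+6r-1$ and $\rho_r=2^{-t_r}B$, so that $\rho_0=B$ and $\rho_R\le B/\Gamma$. Run the multi-round proximal learner with

$$\lambda_r=\frac{2^{-r}\epsilon}{\rho_{r-1}^2},\qquad b_r=\big\lceil2^{28-2r}s^2\big\rceil,\qquad K_r=\Big\lceil\frac\ell{r^2}\Big\rceil+1.$$

Let $P^{(r)}$ be the reference points defined in Appendix B.1.

**One round.** Since $2t_{r-1}-t_r=r^2+2r-11$,

$$\frac\sigma{\lambda_r\sqrt{b_r}}\le2^{2r-14-2t_{r-1}}B=2^{-r^2-3}\rho_r.$$

Condition on the earlier rounds, and call a local model *good* if it is within $\rho_r/3$ of $P^{(r)}$. The local models are conditionally independent. By Lemma B.1 and Markov's inequality, each fails to be good with probability at most $9\cdot2^{-2r^2-6}\le2^{-2r^2-2}$. The probability that at least half of them fail is at most

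$$2^{K_r}\big(2^{-2r^2-2}\big)^{K_r/2}=2^{-r^2K_r}\le2^{-r^2}\,\frac\delta2.$$

Suppose that more than half are good. The ball of radius $2\rho_r/3$ around any good model then contains a majority of the models. So the ball selected by the aggregation rule has radius at most $2\rho_r/3$. As it contains a majority, it contains a good model. Hence $\|\overline W^{(r)}-P^{(r)}\|\le\rho_r$.

**All rounds.** By a union bound, this inequality holds for every $r\in[R]$ with probability at least $1-\delta/2$. On that event, (5) gives

$$F(P^{(R)})-F(w^\star)\le\sum_{r=1}^R2^{-r-1}\epsilon\le\frac\epsilon2.$$

If $\Gamma=2\kappa s$, then $L\rho_R\le\epsilon/2$, and we output $\overline W^{(R)}$. Otherwise, $\rho_R\le\delta\epsilon/(16d\sigma)$. We then run the quantized rounds on one new sample, with $c_0=\overline W^{(R)}$ and $\rho=\rho_R$. Proposition 3.2, applied conditionally with $p=P^{(R)}$, adds at most $\epsilon/2$ to the risk and $\delta/2$ to the failure probability.

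**Number of samples.** The total is at most

$$1+\sum_{r=1}^R\Big(\frac\ell{r^2}+2\Big)\big(2^{28-2r}s^2+1\big)\le2^{28}(\ell+2)s^2+2\ell+2R+1.$$

We have $\Gamma\le(16s/\delta)\min\{\kappa,d\}$, and $\operatorname{llog}(xx')\le\operatorname{llog}x+\operatorname{llog}x'$ for $x,x'\ge1$. Therefore

$$R\le1+\operatorname{llog}(16s/\delta)+\operatorname{llog}\min\{\kappa,d\}.$$

The first two terms are $O(s^2\ell)$, which proves the theorem. ∎

### B.4 Proof of Theorem 4.1

**Construction.** Let $m=\lceil64n^2\kappa^2\rceil$, and let $\mathcal T$ be the family of subsets of $[m]$ of size at most $n$. Its cardinality satisfies $D\le(m+1)^n\le(9n\kappa)^{2n}\le d$. We work in $\mathbb R^D$, with coordinates indexed by $\mathcal T$ and standard basis $(e_\alpha)$. If $d>D$, the losses ignore the extra coordinates, and we discard those coordinates of the learner's output.

Set

$$\tau=\frac\sigma2,\qquad\gamma=(\kappa\sqrt n)^{2^{-n}},\qquad M_k=\frac{\tau\gamma^{2^k}}{\sqrt n}\quad(0\le k\le n),\qquad\eta=\frac{BM_0}5.$$

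Since $\gamma\ge1$,

$$\frac\tau{\sqrt n}\le M_0\le\dots\le M_n=\frac L2.\tag{8}$$

Let $M$ be the diagonal matrix with entries $M_{|\alpha|}$. For $i\in[m]$, let $\Pi_i$ be the projection onto the coordinates $\alpha$ with $i\notin\alpha$. Define

$$(T_ix)_\alpha=\begin{cases}x_{\alpha\cup\{i\}},&i\notin\alpha\text{ and }|\alpha|<n,\\0,&\text{otherwise,}\end{cases}\qquad A_i=\Pi_iM+\tau T_i.$$

The map $\alpha\mapsto\alpha\cup\{i\}$ is injective on sets that do not contain $i$. Hence $\|T_i\|\le1$ and $\|A_i\|\le L/2+\tau\le L$.

For an orthogonal matrix $V$, let $\mu_V$ be the law of $(A_iV^\top,\,BM_0e_\emptyset)$, where $i$ is uniform on $[m]$. These distributions form our family. Put $w^\star=BVe_\emptyset$, and for a given $w$ write

$$x=V^\top(w-w^\star),\qquad a=Mx.$$

Because $A_ie_\emptyset=M_0e_\emptyset$, the loss (2) of data point $i$ is

$$f_i(w)=\sqrt{\eta^2+\|A_ix\|^2}-\eta.$$

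This function is convex, nonnegative and $L$-Lipschitz, and it vanishes at $w^\star$. Its gradient has Lipschitz constant at most $L^2/\eta\le10\sqrt n\,\kappa^2\sigma/B$.

**The population risk.** Let $\chi_i^2=\sum_{\alpha\ni i}a_\alpha^2$. Each $\alpha$ has at most $n$ elements, so

$$\mathbb E_i\chi_i^2\le\frac nm\|a\|^2.\tag{9}$$

We have $A_ix-a=-(I-\Pi_i)a+\tau T_ix$. The two terms have disjoint supports. The first has norm $\chi_i$, and by (8) the second has norm at most $\sqrt n\,\chi_i$. Thus

$$\|A_ix-a\|\le\sqrt{2n}\,\chi_i.\tag{10}$$

Combining (9), (10) and $\sqrt m\ge8n$ gives

$$F(w)\ge\mathbb E_i\|A_ix\|-\eta\ge\Big(1-\frac{\sqrt2\,n}{\sqrt m}\Big)\|a\|-\eta\ge\frac45\|a\|-\eta.\tag{11}$$

**The variance.** Let $\varphi(u)=u/\sqrt{\eta^2+\|u\|^2}$, so that $\nabla f_i(w)=VA_i^\top\varphi(A_ix)$. Let $\omega=\sqrt{\eta^2+\|a\|^2}$. Any two nonzero vectors $u,v$ satisfy

$$\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|v\|}.$$

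Applying this to $(\eta,A_ix)$ and $(\eta,a)$, and using (10), we get

$$\|\varphi(A_ix)-\varphi(a)\|\le\frac{2\sqrt{2n}\,\chi_i}\omega.$$

Moreover, $A_i^\top-M=-M(I-\Pi_i)+\tau T_i^\top$, so

$$\|(A_i^\top-M)\varphi(a)\|\le\frac{L\chi_i}{2\omega}+\tau.$$

The vector $\bar g=VM\varphi(a)$ does not depend on $i$. The last two bounds and $\|A_i\|\le L$ give

$$\|\nabla f_i(w)-\bar g\|\le\tau+Y_i,\qquad Y_i=\frac{4\sqrt n\,L\chi_i}\omega.\tag{12}$$

By (9), $\mathbb E_iY_i^2\le16n^2L^2/m\le\tau^2$. The mean minimizes the mean squared distance, so

$$\mathbb E_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\mathbb E_i\|\nabla f_i(w)-\bar g\|^2\le(2\tau)^2=\sigma^2.$$

This completes the proof of part (i).

**A direction that the sample does not see.** Draw $V$ from the Haar measure on the orthogonal group. It is independent of the sampled indices $i_1,\dots,i_n$ and of the learner's internal randomness, and we condition on both of these. Choose a set $\mathcal I\subseteq[m]$ of size exactly $n$ that contains all the sampled indices. Define $h\in\mathbb R^D$ by

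$$h_\alpha=\begin{cases}\displaystyle\prod_{j=0}^{|\alpha|-1}\Big(-\frac{M_j}\tau\Big),&\alpha\subseteq\mathcal I,\\0,&\text{otherwise.}\end{cases}$$

In particular, $h_\emptyset=1$. We claim that $A_ih=0$ for every $i\in\mathcal I$. There are three cases for a coordinate $\alpha$.

- If $i\in\alpha$, row $\alpha$ of $A_i$ is zero.
- If $i\notin\alpha$ and $\alpha\not\subseteq\mathcal I$, then $h$ vanishes on $\alpha$ and on all of its supersets.
- If $i\notin\alpha$ and $\alpha\subseteq\mathcal I$, then $|\alpha|<n$, and $(A_ih)_\alpha=M_{|\alpha|}h_\alpha+\tau h_{\alpha\cup\{i\}}=0$.

Let $J=I-2hh^\top/\|h\|^2$. By the claim, $A_i(VJ)^\top=A_iV^\top$ for every $i\in\mathcal I$. Replacing $V$ by $VJ$ therefore leaves the observations, and hence $\hat W$, unchanged. It also preserves the Haar measure and reverses the sign of $\langle h,V^\top\hat W\rangle$. So this inner product has a symmetric distribution, and it is nonpositive with probability at least $1/2$.

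On that event, take $w=\hat W$ in the definitions of $x$ and $a$. Since $\langle h,V^\top w^\star\rangle=B$,

$$B\le|\langle h,x\rangle|\le\|M^{-1}h\|\,\|a\|.\tag{13}$$

**The cost of this direction.** For $\alpha\subseteq\mathcal I$ with $|\alpha|=k$,

$$\frac{|h_\alpha|}{M_k}=\frac{\gamma^{2^k-1}n^{-k/2}}{\tau\gamma^{2^k}/\sqrt n}=\frac{n^{-k/2}}{M_0}.$$

Consequently,

$$\|M^{-1}h\|^2=\frac1{M_0^2}\sum_{k=0}^n\binom nkn^{-k}=\frac{(1+1/n)^n}{M_0^2}\le\frac{\mathrm e}{M_0^2}.$$

Together with (11), (13) and $F(w^\star)=0$, this shows that with probability at least $1/2$,

$$F(\hat W)-F(w^\star)\ge\Big(\frac4{5\sqrt{\mathrm e}}-\frac15\Big)BM_0>\frac{BM_0}4=\frac{\sigma B\gamma}{8\sqrt n}\ge\frac{\sigma B}{8\sqrt n}\,\kappa^{2^{-n}}.$$

Removing the conditioning and applying Fubini's theorem, we find a fixed $V$ for which this event has probability at least $1/2$. This proves part (ii). ∎

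**Verification of (4).** The proof above works for any larger $m$, provided that $d\ge|\mathcal T|$. By (12),

$$\|\nabla f_i(w)-\nabla F(w)\|\le\sigma+Y_i+\mathbb E_iY_i.$$

We have $0\le Y_i\le4\sqrt n\,L$ and $\mathbb E_iY_i\le4nL/\sqrt m$, uniformly in $w$ and $V$. As $m\to\infty$, the expectation in (4) is therefore at most $\mathrm e^{1/4}+o(1)$, which is eventually below $2$.

### B.5 Proof of Theorem 5.1

The upper bound is Theorem 3.3. In the smooth case, $F$ is $2HB$-Lipschitz on $\mathcal W$, so the same theorem applies. For the lower bound, we take $\mathcal W=\mathfrak B_d(B)$ and treat the two terms separately.

**The first term.** We use a standard two-point argument. Let $\beta=4\epsilon/(\sigma B)\le1/2$ and

$$f(w,z)=\frac{\beta\sigma}{2B}w_1^2-zw_1,\qquad z\in\{-\sigma,\sigma\}.$$

Let $\mu_\pm$ be the distribution with mean $\pm\beta\sigma$. Assumption 1 holds. The risk is $\sigma$-Lipschitz on $\mathcal W$, and its gradient is $(\sigma/B)$-Lipschitz and vanishes at a point of $\mathcal W$. Both versions of the theorem therefore cover these problems.

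The excess risk under $\mu_\pm$ is $\frac{\beta\sigma}{2B}(w_1\mp B)^2$, which is at least $2\epsilon$ when $\pm w_1\le0$. A successful learner thus yields a test between $\mu_+$ and $\mu_-$ with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12\exp(-D_{KL}(P\|Q))$. Here

$$D_{KL}(\mu_+\|\mu_-)=\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2.$$

Hence $2\delta\ge\frac12\exp(-4n^\star\beta^2)$. Since $\delta\le1/8$,

$$n^\star\ge\frac{\sigma^2B^2}{64\epsilon^2}\log\frac1{4\delta}\ge\frac{\sigma^2B^2}{192\epsilon^2}\log\frac1\delta.$$

In particular, $n^\star\ge1$.

**The second term.** For $n\ge1$, let $\kappa_n=(8\sqrt n)^{2^n}$ and $d_n=(9n\kappa_n)^{2n}$. Then

$$\log_2d_n\le2n\,(4n+3n2^n)\le10n^22^n\le2^{2n+4}.$$

Also, $d_n\ge10\sqrt n\,\kappa_n^2\ge\kappa_n$.

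Suppose that $\operatorname{llog}\min\{\kappa,d\}\ge2n+4$, so that $\min\{\kappa,d\}\ge d_n$. Apply Theorem 4.1 with Lipschitz constant $\kappa_n\sigma$. By part (i), its instances belong to the class under consideration, in both versions of the theorem. By part (ii), every learner with $n$ samples has excess risk above $\sigma B>\epsilon$ with probability at least $1/2>\delta$ on one of them.

This is impossible for $n=n^\star$. Therefore

$$\operatorname{llog}\min\{\kappa,d\}<2n^\star+4\le6n^\star.$$

Averaging the two lower bounds proves the theorem. ∎

### B.6 Proof of Lemma B.1

Assumption 1 supplies one subgradient of $F$ at each point, while the optimality condition may involve a different one. The next lemma, proved in Appendix B.7, handles this.

**Lemma B.2.** *Suppose that Assumption 1 holds. For every $p\in\mathcal U$ and $v\in\partial F(p)$, there is a square-integrable function $g$ such that $g(Z)\in\partial_w f(p,Z)$ almost surely, $\mathbb Eg(Z)=v$ and $\mathbb E\|g(Z)-v\|^2\le\sigma^2$.*

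Let $p=\operatorname{prox}_\lambda(F;c)$ and $q=\operatorname{prox}_\lambda(F_S;c)$. First-order optimality gives a deterministic $v\in\partial F(p)$ and some $v'\in\partial F_S(q)$ such that, for all $w\in\mathcal W$,

$$\langle v+\lambda(p-c),\,w-p\rangle\ge0,\qquad\langle v'+\lambda(q-c),\,w-q\rangle\ge0.$$

Take $w=q$ in the first inequality and $w=p$ in the second. Adding them gives $\lambda\|q-p\|^2\le\langle v-v',q-p\rangle$.

Let $g$ be given by Lemma B.2, and let $\hat g=\frac1b\sum_{z\in S}g(z)$. Almost surely $\hat g\in\partial F_S(p)$. Monotonicity of the subdifferential gives $\langle v'-\hat g,q-p\rangle\ge0$. Hence

$$\lambda\|q-p\|^2\le\langle v-\hat g,\,q-p\rangle,$$

and so $\|q-p\|\le\|\hat g-v\|/\lambda$. By independence, $\mathbb E\|\hat g-v\|^2\le\sigma^2/b$. ∎

### B.7 Proof of Lemma B.2

The set of vectors $v$ for which such a function $g$ exists is convex. At an interior point $p$ of its domain, the subdifferential of a convex function $F$ is the convex hull of the limits of sequences $\nabla F(w_j)$, where $w_j\to p$ and $F$ is differentiable at each $w_j$. This is Theorem 25.6 of Rockafellar (1970); no closure is needed because the set of limits is compact. It therefore suffices to treat $v=\lim_j\nabla F(w_j)$.

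Let $g_j=g(w_j,\cdot)$ be the selections of Assumption 1. Taking expectations in the subgradient inequality shows that $\mathbb Eg_j(Z)\in\partial F(w_j)=\{\nabla F(w_j)\}$. The sequence $(g_j)$ is thus bounded in $L^2(\mu;\mathbb R^d)$, and a subsequence converges weakly to some $g$. Weak convergence gives $\mathbb Eg(Z)=v$. Weak lower semicontinuity of the norm gives $\mathbb E\|g(Z)-v\|^2\le\sigma^2$.

It remains to check that $g(Z)$ is a subgradient. For $u\in\mathcal U$, adding the subgradient inequalities at $w_j$ and at $p$ gives

$$f(u,z)-f(p,z)\ge\langle g_j(z),u-w_j\rangle+\langle g(p,z),w_j-p\rangle.$$

Along the subsequence, the right-hand side converges weakly in $L^2(\mu)$ to $\langle g(z),u-p\rangle$. Integrating over arbitrary measurable sets, we obtain

$$f(u,Z)-f(p,Z)\ge\langle g(Z),u-p\rangle\qquad\text{almost surely.}$$

This holds simultaneously for all $u$ in a countable dense subset of $\mathcal U$. By continuity of $f(\cdot,Z)$, it holds for all $u\in\mathcal U$. Hence $g(Z)\in\partial_w f(p,Z)$ almost surely. ∎
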